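# The data-selection constant $(1+1/n)^2$ for Hadamard spaces, with a guarantee for every data point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a finite multiset in a Hadamard space, such as $\mathbb{R}^d$, and let $u$ be any point of the space. We prove that one can select $n$ points of $D$, with repetition, whose unweighted barycentre $h$ satisfies $\operatorname{dist}(h,z)\le(1+\frac1n)\operatorname{dist}(u,z)$ simultaneously for all $z\in D$. The factor is optimal for every $n$ in every Hadamard space with more than one point. For the mean squared loss, which Hanneke, Moran, Shlimovich and Yehudayoff studied in $\mathbb{R}^d$, we show that the worst-case ratio over Hadamard spaces is exactly $(1+\frac1n)^2$. Positive definite matrices of order $n+1$ already have this constant, while Euclidean spaces never exceed $1+\frac1n$. The proof maximizes a potential over selections and exchanges one point at a time. It also gives guarantees for every example in empirical risk minimization: a factor $(1+\kappa/n)^2$ for nonnegative strongly convex losses of condition number $\kappa$, and the sharp regret $GR/\sqrt{n+1}$ for regularized convex $G$-Lipschitz losses against a comparator within distance $R$ of the origin.

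**Mathematics Subject Classification (2020).** Primary 68Q32; Secondary 53C23, 62R20, 52A40.

**Keywords.** data selection, Fréchet mean, Hadamard space, positive definite matrices, algorithmic stability, core-sets.

## 1 Problem and context

Let $(X,\delta)$ be a Hadamard space. This is a complete geodesic metric space in which every function $\ell=\delta(\cdot,z)^2$ satisfies

$$\ell(g(s))\le(1-s)\,\ell(g(0))+s\,\ell(g(1))-s(1-s)\,\delta(g(0),g(1))^2 \tag{1}$$

along every constant-speed geodesic $g:[0,1]\to X$. Examples are Hilbert spaces and their closed convex subsets, hyperbolic spaces, finite metric trees, and the space $\mathbb{P}_m$ of real positive definite $m\times m$ matrices with the metric

$$\delta(A,B)^2=\sum_{k=1}^m\log^2\lambda_k(A^{-1}B).$$

For a nonempty finite multiset $D\subset X$ put

$$L_D(h)=\frac1{|D|}\sum_{z\in D}\delta(h,z)^2,\qquad b_D=\operatorname*{argmin}_{h\in X}L_D(h),\qquad L_D^*=L_D(b_D).$$

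The point $b_D$ is the *barycentre*, or Fréchet mean; in $\mathbb{R}^d$ it is the average. A *selection* is a multiset $S$ of $n$ points of $D$, with no limit on repetition. We consider two constants, with the conventions $0/0=1$ and $a/0=\infty$ for $a>0$:

$$F(X,n)=\sup_D\min_S\frac{L_D(b_S)}{L_D^*},\qquad P(X,n)=\sup_D\min_S\max_{z\in D}\frac{\delta(b_S,z)^2}{\delta(b_D,z)^2}.$$

The first measures the cost of selection on average. The second measures it for the data point that suffers most, so $F\le P$.

Question 1 of [1] concerns $F(\mathbb{R}^d,n)$, which lies between $2n/(2n-1)$ and $1+1/n$ [2]. The lower value is correct on the line [2] and, as Petkov showed, in the plane [3]. Later work, summarized in [4, §1], gives the same value for $d=3$. It also shows that $n(F(\mathbb{R}^d,n)-1)$ tends to a constant $1-\Theta(d^{-1/3})$.

These results concern one Euclidean average. They do not say whether a small training set can serve every subpopulation at once, or what happens when the data lie in a curved space. We answer both questions. The last row and the last column of the following table are proved here.

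| $X$ | $F(X,n)$ | $P(X,n)$ |
|---|---|---|
| $\mathbb{R}^d$, $d\le3$ | $2n/(2n-1)$ | $(1+1/n)^2$ |
| $\mathbb{R}^d$, $d\to\infty$ | $1+1/n$ | $(1+1/n)^2$ |
| $\mathbb{P}_m$, $m>n$ | $(1+1/n)^2$ | $(1+1/n)^2$ |

**Theorem 1.** *Let $X$ be a Hadamard space and $n\ge1$. For every nonempty finite multiset $D\subset X$ and every $u\in X$ there is a selection $S$ with*

$$\delta(b_S,z)\le\Big(1+\frac1n\Big)\,\delta(u,z)\qquad\text{for all }z\in D. \tag{2}$$

*If $X$ has more than one point, then $P(X,n)=(1+1/n)^2$, and a multiset with two distinct points is extremal.*

Thus a single selection competes with $u$ under every reweighting of the data. Since $u$ is arbitrary, it may minimize the largest loss among any family of groups, the sum of distances, or the largest distance. The plain barycentre of a selection then nearly attains that optimum, however many groups there are.

Inequality (2) does not come from $b_S$ being close to $u$. For $N$ orthonormal vectors every selection has $\|b_S-b_D\|^2\ge\frac1n-\frac1N$, so for large $N$ the triangle inequality gives only $1+O(n^{-1/2})$. Uniform sampling does not give (2) either. For $D=\{-1,1\}$ and $u=0$ the factor is $1+|b_S|$, and $\mathbb{E}|b_S|$ has order $n^{-1/2}$.

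In curved spaces, asking only for a small average loss can give no improvement on Theorem 1.

**Theorem 2.** *If $m>n\ge1$, then $F(\mathbb{P}_m,n)=(1+1/n)^2$. This is the largest value of $F(X,n)$ over Hadamard spaces. For all $m,n\ge1$,*

$$1+\frac{2-6m^{-1/3}}{n}\le F(\mathbb{P}_m,n)\le\Big(1+\frac1n\Big)^2.$$

The method also applies to other learning rules, which are the subject of the general question in [2]. Now $D$ is a nonempty finite set of examples, each with a loss on $X$. For $\kappa\ge1$, call a loss $\ell:X\to[0,\infty)$ *$\kappa$-conditioned* if it satisfies (1) and $\sqrt\ell$ is $\sqrt\kappa$-Lipschitz. Squared distances are $1$-conditioned.

On a Hilbert space, a nonnegative $\alpha$-strongly convex function $\ell$ with $\beta$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2\beta\ell$. Hence $2\ell/\alpha$ is $(\beta/\alpha)$-conditioned. This covers ridge regression and regularized logistic regression, with the regularizer counted in each example's loss.

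**Theorem 3.** *Let $X$ be a Hadamard space, $u\in X$ and $n\ge1$.*

*(a) Let the losses $\ell_z$, $z\in D$, be $\kappa$-conditioned, and let $w_S$ minimize $\sum_{z\in S}\ell_z$. Some selection satisfies*

$$\ell_z(w_S)\le\Big(1+\frac\kappa n\Big)^2\ell_z(u)\qquad\text{for all }z\in D.$$

*Already for $X=\mathbb{R}$, no factor below $\big(1+\frac{\kappa}{n+\kappa-1}\big)^2$ is valid.*

*(b) Let $G,R>0$ and $o\in X$ with $\delta(u,o)\le R$. Let the losses $f_z$, $z\in D$, be geodesically convex and $G$-Lipschitz, and let $w_S$ minimize $\sum_{z\in S}f_z+a\,\delta(\cdot,o)^2$ with $a=G\sqrt{n+1}/R$. Some selection satisfies*

$$f_z(w_S)\le f_z(u)+\frac{GR}{\sqrt{n+1}}\qquad\text{for all }z\in D.$$

*For $X=\mathbb{R}^{n+1}$, no choice of $a>0$ gives a smaller worst-case bound.*

The closest precursors of Theorem 1 that we know are Euclidean. Bădoiu and Clarkson [5] found $\lceil1/\varepsilon\rceil$ points whose circumcentre approximates the smallest enclosing ball within $1+\varepsilon$. This controls only the largest distance. Shenmaier [6] studied the approximation of a point with respect to all its distances to $N$ data points, and constructed $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ candidate centres for that purpose. Theorem 1 lowers the exponent to $\lceil1/\varepsilon\rceil$ and uses unweighted averages (Remark 15). The device of adding one point to an extremal set and removing another occurs in [5], and in committee voting [7].

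Our estimates for adding or removing a point are stability bounds in the sense of Bousquet and Elisseeff [8]. Brunel and Serres [9] applied stability to empirical barycentres. Boukhateb, Brunel and Stromme [10] proved that independent samples in Hadamard spaces satisfy the Hilbert-space bound $\mathbb{E}\,\delta(b_S,b_D)^2\le L_D^*/n$. Theorem 2 shows that the loss does not inherit the Hilbert-space constant, even under optimal selection. The upper bound on $F$ alone would follow from Lemma 7 by the usual leave-one-out averaging. The contributions here are the simultaneous guarantee and the matching examples.

## 2 Reduction to increments

We write $S+y$ and $T-x$ for adding and removing one copy of an element. The upper bound in [3] comes from a random selection that is good in expectation. To control all data points together we use a deterministic selection instead, chosen by means of prices.

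Let $V$ be a real function on the multisets of $n$ or $n+1$ elements of $D$.

**Definition.** A function $c:D\to\mathbb{R}$ is a *price certificate* for $V$ if every multiset $T$ of size $n+1$ contains an element $x$ with

$$V(T)-V(T-x)\le c(x). \tag{3}$$

Its *potential* is $\Psi(U)=V(U)-\sum_{x\in U}c(x)$.

**Lemma 4** (Exchange)**.** *Let $c$ be a price certificate, and let $S$ maximize $\Psi$ among selections. Then*

$$V(S+y)-V(S)\le c(y)\qquad\text{for all }y\in D.$$

*Proof.* Put $T=S+y$ and take $x\in T$ satisfying (3), that is, $\Psi(T)\le\Psi(T-x)$. The multiset $T-x$ is a selection, so $\Psi(T-x)\le\Psi(S)$. Hence $\Psi(S+y)\le\Psi(S)$, which is the claim. □

In each application $V(U)$ is the optimal training loss on $U$. An upper bound on its increments produces a certificate, and a lower bound converts Lemma 4 into a guarantee for the example $y$. The simplest instance needs no geometry or convexity.

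**Proposition 5** (Stable rules)**.** *Let $\ell_z$, $z\in D$, be real functions on a set $\mathcal H$. For $|U|\in\{n,n+1\}$ let $w_U$ be a minimizer of $\sum_{z\in U}\ell_z$. Suppose that $\ell_x(w_{T-x})\le\ell_x(w_T)+\varepsilon$ whenever $|T|=n+1$ and $x\in T$. Then for every $u\in\mathcal H$ some selection satisfies $\ell_y(w_S)\le\ell_y(u)+2\varepsilon$ for all $y\in D$.*

*Proof.* Put $V(U)=\sum_{z\in U}\ell_z(w_U)$. Minimality gives

$$\ell_x(w_T)\le V(T)-V(T-x)\le\ell_x(w_{T-x}).$$

It also gives an $x\in T$ with $\ell_x(w_T)\le\ell_x(u)$. So $c(x)=\ell_x(u)+\varepsilon$ is a price certificate. The selection from Lemma 4 satisfies

$$\ell_y(w_S)-\varepsilon\le\ell_y(w_{S+y})\le V(S+y)-V(S)\le c(y).\qquad\square$$

## 3 Certificates in Hadamard spaces

**Lemma 6** (Growth)**.** *Let $\Phi:X\to\mathbb{R}$ be continuous and bounded below, and suppose that $\Phi/a$ satisfies (1) for some $a>0$. Then $\Phi$ has a unique minimizer $w$, and*

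$$\Phi(v)\ge\Phi(w)+a\,\delta(v,w)^2\qquad(v\in X).$$

*Proof.* This is the standard variance inequality; compare [11]. By (1) at $s=\frac12$, a minimizing sequence is Cauchy, so it converges to a minimizer $w$. Along the geodesic from $w$ to $v$,

$$\Phi(w)\le(1-s)\Phi(w)+s\Phi(v)-as(1-s)\delta(v,w)^2.$$

Subtract $\Phi(w)$, divide by $s$ and let $s\to0$. Uniqueness follows from the resulting inequality. □

For $\kappa$-conditioned losses write

$$\Phi_U=\sum_{z\in U}\ell_z,\qquad w_U=\operatorname{argmin}\Phi_U,\qquad V(U)=\Phi_U(w_U),\qquad \gamma=1+\frac\kappa n.$$

Lemma 6 applies to $\Phi_U$ with $a=|U|$.

**Lemma 7** (Two-sided increment bound)**.** *If $|T|=n+1$, $x\in T$ and $U=T-x$, then*

$$\gamma^{-1}\ell_x(w_U)\le V(T)-V(U)\le\gamma\,\ell_x(w_T). \tag{4}$$

*Proof.* Put

$$t=\delta(w_T,w_U),\qquad\rho=\sqrt{\ell_x(w_T)},\qquad\Delta=\Phi_U(w_T)-V(U).$$

Then $V(T)-V(U)=\rho^2+\Delta$, and $\Delta\ge nt^2$ by Lemma 6. The Lipschitz condition and the Cauchy–Schwarz inequality give

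$$\ell_x(w_U)\le(\rho+\sqrt\kappa\,t)^2\le\gamma\,(\rho^2+nt^2)\le\gamma\,(\rho^2+\Delta).$$

This is the left inequality.

For the right one, let $g$ be the geodesic from $w_T$ to $w_U$. Apply (1) to the $n$ terms of $\Phi_U$, and the Lipschitz condition to $\ell_x$:

$$\Phi_U(w_T)+\rho^2=V(T)\le\Phi_T(g(s))\le\Phi_U(w_T)-s\Delta-ns(1-s)t^2+(\rho+\sqrt\kappa\,st)^2.$$

Cancel $\Phi_U(w_T)+\rho^2$, divide by $s$ and let $s\to0$. This gives

$$\Delta\le2\sqrt\kappa\,\rho t-nt^2\le\frac{\kappa\rho^2}{n},$$

so $\rho^2+\Delta\le\gamma\rho^2$. □

**Proposition 8** (Multiplicative certificate)**.** *For $\kappa$-conditioned losses and any $u\in X$, the function $c(x)=\gamma\,\ell_x(u)$ is a price certificate. Every selection maximizing its potential satisfies $\ell_y(w_S)\le\gamma^2\ell_y(u)$ for all $y\in D$.*

*Proof.* Since $\Phi_T(w_T)\le\Phi_T(u)$, some $x\in T$ has $\ell_x(w_T)\le\ell_x(u)$. The right inequality of (4) gives (3) for this $x$. The left inequality and Lemma 4 then give

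$$\gamma^{-1}\ell_y(w_S)\le V(S+y)-V(S)\le\gamma\,\ell_y(u).\qquad\square$$

**Proposition 9** (Additive certificate)**.** *Under the hypotheses of Theorem 3(b), but with any $a>0$, some selection satisfies*

$$f_y(w_S)\le f_y(u)+\frac{G^2}{2a}+\frac{aR^2}{2(n+1)}\qquad\text{for all }y\in D.$$

*Proof.* This time put $\Phi_U=\sum_{z\in U}f_z+a\,\delta(\cdot,o)^2$, with the same $a$ for both sizes of $U$. Lemma 6 applies with this $a$. Let $w_U$ be the minimizer and $V(U)$ the minimum. For $U=T-x$ and $t=\delta(w_T,w_U)$,

$$V(T)=\Phi_U(w_T)+f_x(w_T)\ge V(U)+f_x(w_U)+at^2-Gt,$$

$$V(U)=\Phi_T(w_U)-f_x(w_U)\ge V(T)-f_x(w_T)+at^2-Gt.$$

Since $at^2-Gt\ge-G^2/(4a)$,

$$f_x(w_U)-\frac{G^2}{4a}\le V(T)-V(U)\le f_x(w_T)+\frac{G^2}{4a}. \tag{5}$$

Lemma 6 at $v=u$, followed by the triangle inequality, gives

$$\sum_{x\in T}\big(f_x(w_T)-f_x(u)\big)\le a\big(\delta(u,o)^2-\delta(w_T,o)^2-\delta(u,w_T)^2\big)\le\frac a2\,\delta(u,o)^2\le\frac{aR^2}2.$$

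One of the $n+1$ terms is at most $aR^2/(2(n+1))$. By the right inequality of (5),

$$c(x)=f_x(u)+\frac{aR^2}{2(n+1)}+\frac{G^2}{4a}$$

is a price certificate. Lemma 4 and the left inequality of (5) finish the proof. □

## 4 Nearly flat configurations of matrices

The example for Theorem 2 consists of many matrices, any $m$ of which look like the vertices of a regular Euclidean simplex. All these simplices have, up to a bounded error, the same centre. The barycentre of $m-1$ of the matrices therefore lies almost opposite to every other one.

We use the following standard facts.

- The congruences $A\mapsto MAM^{\mathsf T}$, with $M$ invertible, are isometries of $\mathbb{P}_m$. The map $E(\xi)=\operatorname{diag}(e^{\xi_1},\dots,e^{\xi_m})$ embeds $\mathbb{R}^m$ isometrically as a closed convex subset. The map $A\mapsto A\oplus I$ does the same for $\mathbb{P}_k$, $k<m$ [12, Chapter 6].
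- In a Hadamard space, the barycentre of points in a closed convex set lies in that set. Moving each point by at most $C$ moves the barycentre by at most $C$ [11, §6].

Put $\phi(A)=m^{-1/2}\log\det A$. This function is $1$-Lipschitz by the Cauchy–Schwarz inequality. Differentiating $L_U(e^sb_U)$ at $s=0$ gives

$$\phi(b_U)=\frac1{|U|}\sum_{A\in U}\phi(A). \tag{6}$$

Fix $N\ge m\ge2$ and $\sigma\ge0$. Choose unit vectors $v_1,\dots,v_N\in\mathbb{R}^m$ such that any $m$ of them are linearly independent. For $t>0$ define

$$A_i=\exp\Big(t\Big(v_iv_i^{\mathsf T}-\frac Im+\frac{\sigma I}{\sqrt m}\Big)\Big)\qquad(1\le i\le N).$$

Their Euclidean models are

$$a_k=x_k+\frac{\sigma\mathbf 1}{\sqrt m},\qquad x_k=e_k-\frac{\mathbf 1}m\qquad(1\le k\le m).$$

The $x_k$ are orthogonal to $\mathbf 1$, with $\|x_k\|^2=1-\frac1m$ and $\langle x_k,x_l\rangle=-\frac1m$ for $k\ne l$.

**Lemma 10.** *There is a constant $C$, independent of $t$, with the following property. For any distinct $i_1,\dots,i_m$, some isometry of $\mathbb{P}_m$ sends $I$ to within $C$ of $E(0)$ and each $A_{i_k}$ to within $C$ of $E(ta_k)$.*

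*Proof.* Choose $M$ with $Mv_{i_k}=e_k$ for all $k$, and $K\ge1$ with $K^{-1}I\preceq MM^{\mathsf T}\preceq KI$. For a unit vector $v$ we have $\exp(tvv^{\mathsf T})=I+(e^t-1)vv^{\mathsf T}$. So, up to a common scalar factor, $MA_{i_k}M^{\mathsf T}$ and $E(ta_k)$ are

$$MM^{\mathsf T}+(e^t-1)e_ke_k^{\mathsf T}\qquad\text{and}\qquad I+(e^t-1)e_ke_k^{\mathsf T}.$$

Each is at most $K$ times the other in the semidefinite order. Hence their distance is at most $\sqrt m\log K$, and the same bound holds for $\delta(MM^{\mathsf T},I)$. There are only finitely many choices of indices. □

**Proposition 11.** *Let $m\ge2$ and $\sigma\ge0$, and let $\mu$ be an integer with $1\le\mu\le n$. Put $p=\mu/n$ and*

$$W=p(1-p)\sigma^2+p\Big(1-\frac1m\Big),\qquad
Q(j)=\begin{cases}\sigma^2(j-\mu)^2+j+\dfrac{2\mu j-j^2}{m},&j<m,\\[2mm]\sigma^2(j-\mu)^2,&j\ge m.\end{cases}$$

*Then*

$$F(\mathbb{P}_m,n)\ge1+\frac{\min_jQ(j)}{n^2W},$$

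*where $j$ ranges over $0,\dots,n$ if $\mu<n$, and $j=n$ if $\mu=n$.*

*Proof.* Let $D$ consist of $\mu$ copies of each $A_i$ and $(n-\mu)N$ copies of $I$. The scalar matrix $\exp(tp\sigma I/\sqrt m)$ has loss $t^2W$, so $0<L_D^*\le t^2W$. Consider a selection $S$ with $j$ entries different from $I$, counted with multiplicity. If $\mu=n$, then necessarily $j=n$.

Suppose first that $j\ge m$. Since $\phi(A_i)=t\sigma$ and $\phi(I)=0$, identity (6) gives $\delta(b_S,b_D)\ge t\sigma|j-\mu|/n$. By Lemma 6,

$$\frac{L_D(b_S)}{L_D^*}\ge1+\frac{t^2Q(j)}{n^2L_D^*}\ge1+\frac{Q(j)}{n^2W}.$$

Now let $j<m$, and let $A_y$ be any matrix that was not selected. Apply Lemma 10 to a list $i_1,\dots,i_m$ that contains the selected indices and ends with $i_m=y$. Let $n_k$ be the multiplicity of $A_{i_k}$ in $S$, so that $n_m=0$. Put

$$\zeta=\frac1n\sum_kn_kx_k,\qquad\xi=\frac1n\sum_kn_ka_k=\zeta+\frac{j\sigma}{n}\frac{\mathbf 1}{\sqrt m}.$$

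The isometry sends $b_S$ to within $C$ of $E(t\xi)$. Therefore, as $t\to\infty$,

$$\delta(b_S,I)=t\|\xi\|+O(1),\qquad\delta(b_S,A_y)=t\|\xi-a_m\|+O(1).$$

We have

$$\|\zeta\|^2=\frac1{n^2}\Big(\sum_kn_k^2-\frac{j^2}m\Big)\ge\frac1{n^2}\Big(j-\frac{j^2}m\Big),\qquad\langle\zeta,x_m\rangle=-\frac j{mn}.$$

In particular $\|\xi\|$ and $\|\xi-a_m\|$ do not depend on $y$, and

$$(1-p)\|\xi\|^2+p\|\xi-a_m\|^2=W+\sigma^2\Big(\frac jn-p\Big)^2+\|\zeta\|^2+\frac{2pj}{mn}\ge W+\frac{Q(j)}{n^2}.$$

The selected matrices $A_i$ have total mass at most $m/N$ in $D$, and $\|\xi-a_m\|^2\le\sigma^2+4$. Discarding their nonnegative contributions to the loss gives

$$\frac{L_D(b_S)}{t^2}\ge W+\frac{Q(j)}{n^2}-\frac{m(\sigma^2+4)}N-o(1).$$

For fixed $N$ there are finitely many selections. Divide by $L_D^*/t^2\le W$, let $t\to\infty$, and then let $N\to\infty$. □

## 5 Proofs of the theorems

**Proposition 12** (Extremal examples)**.**

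*(i) On $\mathbb{R}$ take $\ell_0(w)=w^2$ and $\ell_1(w)=\kappa(1-w)^2$. Put $\theta=\kappa/(n+\kappa-1)$ and $u=\theta/(1+\theta)$. Every selection has $\max_z\ell_z(w_S)/\ell_z(u)\ge(1+\theta)^2$.*

*(ii) On $\mathbb{R}^{n+1}$ take $o=0$, $u=R\mathbf 1/\sqrt{n+1}$ and $f_i(w)=-G\langle w,e_i\rangle$ for $1\le i\le n+1$. For every $a>0$, every selection has $\max_i\big(f_i(w_S)-f_i(u)\big)\ge GR/\sqrt{n+1}$.*

*Proof.* (i) A selection with $k$ copies of $\ell_1$ has $w_S=\kappa k/(n-k+\kappa k)$. If $k=0$, the ratio for $\ell_1$ is $(1-u)^{-2}=(1+\theta)^2$. If $k\ge1$, then $w_S\ge\theta$, and the ratio for $\ell_0$ is at least $(\theta/u)^2=(1+\theta)^2$.

(ii) Here $w_S=\frac G{2a}\sum_{i\in S}e_i$. Some index $y$ is missing from $S$. For it, $f_y(w_S)=0$ and $f_y(u)=-GR/\sqrt{n+1}$. □

*Proof of Theorems 1 and 3.* The upper bounds in Theorem 3 are Proposition 8 and Proposition 9 with $a=G\sqrt{n+1}/R$. The lower bounds are Proposition 12, whose losses in (i) are $\kappa$-conditioned.

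Taking $\ell_z=\delta(\cdot,z)^2$ and $\kappa=1$ gives (2). With $u=b_D$ this yields

$$F(X,n)\le P(X,n)\le(1+1/n)^2. \tag{7}$$

For the reverse bound on $P$, let $g$ be a nonconstant geodesic, and let $D$ contain $n$ copies of $g(0)$ and one copy of $g(1)$. The image of $g$ is closed, convex and isometric to an interval. So $b_D=g(1/(n+1))$, and the selected barycentres are the points $g(k/n)$. Up to scale this is Proposition 12(i) with $\kappa=1$, which gives the ratio $(1+1/n)^2$. □

*Proof of Theorem 2.* The upper bounds are (7). Apply Proposition 11 with $m=n+1$, $\mu=n$ and $\sigma=0$. Then $W=n/(n+1)$ and $Q(n)=n(2n+1)/(n+1)$, so

$$F(\mathbb{P}_{n+1},n)\ge1+\frac{2n+1}{n^2}=\Big(1+\frac1n\Big)^2.$$

The embedding $A\mapsto A\oplus I$ preserves distances and barycentres, which covers every $m>n$.

It remains to prove the general lower bound when $n\ge m$. It is trivial for $m\le27$, so assume that $\eta:=m^{-1/3}<\frac13$. Take $\sigma^2=\eta$ and $\mu=\lfloor(1-\frac32\eta)m\rfloor$. Then $\mu<n$ and

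$$\frac\mu m\ge1-\frac32\eta-\eta^3\ge1-2\eta>\frac13.$$

For $j\ge m$,

$$Q(j)\ge\eta\Big(\frac32\eta m\Big)^2=\frac94m\ge2\mu.$$

For $j=\mu+i<m$, use $\eta-\eta^3\ge\frac34\eta$ and $\frac1{3\eta}\le\eta^2\mu$ to get

$$Q(j)=\mu\Big(1+\frac\mu m\Big)+i+(\eta-\eta^3)i^2\ge(2-2\eta)\mu-\frac1{3\eta}\ge(2-3\eta)\mu.$$

Since $n^2W\le n\mu(1+\eta)$, Proposition 11 gives

$$n\big(F(\mathbb{P}_m,n)-1\big)\ge\frac{2-3\eta}{1+\eta}\ge2-6\eta.\qquad\square$$

**Remark 13** (One Euclidean selection attains both bounds). In a Hilbert space translate $u$ to $0$. The selection of Proposition 8 for squared distances minimizes

$$\Big\|\sum_{x\in S}x\Big\|^2+\sum_{x\in S}\|x\|^2.$$

Put $h=b_S$, take $y\in D$ and let $\tau=nh+y$. Replacing $x\in S$ by $y$ changes this quantity by $2\langle\tau,y-x\rangle$, which must be nonnegative. Averaging over $x\in S$ gives $\langle\tau,y-h\rangle\ge0$, that is,

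$$\|y-h\|^2\le\Big(1+\frac1n\Big)\langle y-h,\,y\rangle.$$

If $u=b_D$, averaging over $y\in D$ gives $L_D(h)\le(1+\frac1n)L_D^*$. So the selection that protects every point also meets the optimal dimension-free bound for the average loss.

**Remark 14** (Finding the selection). Take squared distances, so that $\gamma=1+\frac1n$, and fix $\eta>0$. Start from $n$ copies of a data point nearest to $u$, at distance $r$. If $r=0$ we are done. Otherwise repeat the following step while some $y\in D$ has $\delta(b_S,y)^2>(1+\eta)\gamma^2\delta(u,y)^2$: form $T=S+y$, and delete an $x\in T$ with $\delta(b_T,x)\le\delta(u,x)$.

By (4), each step raises $\Psi$ by more than $\eta\gamma r^2$. Initially $\Psi=-n\gamma r^2$, and always $\Psi\le0$. So the procedure stops within $n/\eta$ steps, whatever the dimension or the size of $D$. Each step computes two barycentres and scans the data once.

**Remark 15** (Candidate centres). Let $|D|=N$, $\varepsilon>0$ and $n=\lceil1/\varepsilon\rceil$. There are at most $N^n$ selected barycentres. By Theorem 1, any point of $X$ can be replaced by one of them without increasing its distance to any data point by more than a factor $1+\varepsilon$. The same candidates therefore serve for $k$-means, $k$-median and $k$-centre clustering, for every $k$.

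For small $\varepsilon$ the exponent is optimal up to a factor of about two. Take $N$ orthonormal vectors, $\varepsilon\le\frac12$, $q=\lfloor1/(2\varepsilon)\rfloor$ and $\rho=(1+\varepsilon)^2(1-\frac1q)<1$. A replacement for the average of $q$ of the vectors lies within $\sqrt\rho$ of all $q$. Since $K$ orthonormal vectors have variance $1-\frac1K$, a ball of that radius contains at most $1/(1-\rho)$ of them. Hence $\Omega_\varepsilon(N^q)$ candidates are needed.

**Remark 16** (Scope). Convexity alone does not give a guarantee for every example. For the unregularized losses $|w-1|$ and $|w+1|$, with $u=0$ and $n$ odd, every selection outputs $\pm1$ and doubles one of the two losses. All our results allow repetition. They do not determine the remaining Euclidean values $F(\mathbb{R}^d,n)$, or the exact value of $F(\mathbb{P}_m,n)$ for $n\ge m$.

## AI assistance disclosure

This manuscript was produced by an AI system. No step relies on a computer calculation.

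## References

[1] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Open problem: Data selection for regression tasks*, Proc. Mach. Learn. Res. **291** (2025), 6225–6229.

[2] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff, *Data selection for ERMs*, Proc. Mach. Learn. Res. **291** (2025), 2634–2665; arXiv:2504.14572.

[3] S. Petkov, *The planar data-selection constants $F(2,n)=2n/(2n-1)$, including $F(2,3)=6/5$ and $F(2,2)=4/3$*, preprint (2026), hexagon:2611.00511v1.

[4] E. Borodow, *The value of labels in data selection for least squares*, preprint (2026), arXiv:2611.28169.

[5] M. Bădoiu and K. L. Clarkson, *Optimal core-sets for balls*, Comput. Geom. **40** (2008), 14–22.

[6] V. Shenmaier, *Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space*, Adv. Data Anal. Classif. **16** (2022), 1039–1067.

[7] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh, *Justified representation in approval-based committee voting*, Soc. Choice Welf. **48** (2017), 461–485.

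[8] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res. **2** (2002), 499–526.

[9] V.-E. Brunel and J. Serres, *Finite sample bounds for barycenter estimation in geodesic spaces*, preprint (2025), arXiv:2502.14069.

[10] Y. Boukhateb, V.-E. Brunel, and A. J. Stromme, *Geometry and barycenters in large CAT(κ) spaces*, preprint (2026), arXiv:2610.17909.

[11] K.-T. Sturm, *Probability measures on metric spaces of nonpositive curvature*, Contemp. Math. **338** (2003), 357–390.

[12] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.
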